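# When Is the Tradeoff Between Robustness and Fairness Efficient?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Wang and Liu [1] found that, at a fixed $\ell_\infty$ test radius, a smaller radius in adversarial training (AT) gives a model that is fairer across classes but less robust on average. We ask whether this price is necessary: is such a model Pareto optimal for the class-wise robust accuracies? We answer the question for optimal classifiers, small radii, any number of classes, and analytic densities in which every feature matters. With three or more classes, the answer is yes for almost all priors exactly when the data reduce to a monotone or symmetric one-dimensional problem along a diagonal of the attack cube. With two classes there is exactly one more family, which includes pairs of oppositely skewed Gumbel features. For all other data there is an open set of priors on which every model trained below the test radius is dominated. We also bound from below, with a sharp constant, the robustness that can be recovered with no change in fairness.

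## 1 Introduction

Adversarial training protects some classes much better than others [2, 3]. Ma, Wang and Liu [1] measure this effect by the variance of class-wise robust accuracy (VCRA). They fix the test radius $\epsilon_{test}$ and raise the training radius $\epsilon_{train}\le\epsilon_{test}$. Average robust accuracy and VCRA then grow together. They interpret this as a tradeoff and support it with a two-class Gaussian model.

Two quantities can grow together without one being the price of the other. Indeed, the variance-regularized method of [1] often improves both. This leads to our question:

> For which data does a smaller training radius give a Pareto optimal vector of class-wise robust accuracies, and when does it simply waste robustness?

Our contributions are as follows.

- We give an exact local formula for every optimal $\ell_\infty$-robust classifier at small radii, for any number of classes (Theorem 5.1).
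- We classify the data for which the tradeoff is efficient (Theorem 5.3). The equal-variance model of [1] is one of these exceptional cases. With three classes, a parity obstruction rules out every problem whose likelihood ratios depend on more than one statistic.
- We show how to raise all class-wise robust accuracies by the same amount, of order $(\epsilon_{test}-\epsilon_{train})^2$, so that VCRA is unchanged (Theorem 6.1).

All results concern the population 0–1 risk over all classifiers. We report no experiments.

## 2 Related Work

**Robust fairness.** The analyses in [1, 3] use linear classifiers and two Gaussian classes. Closest to our question, Hu et al. [4] split the effect of robustness on the class-wise *standard* accuracies of a linear model into two parts. A change of direction hurts both classes, and a change of norm moves accuracy between them. They treat two Gaussian or stable classes. Dobriban et al. [5] find optimal robust classifiers for two Gaussian classes and for three collinear ones. In their isotropic two-class $\ell_2$ solution, the radius acts as a change of prior. We ask when the $\ell_\infty$ radius can act in this way, with no parametric model. We know of no earlier classification.

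**Optimal robust classifiers.** Bounding robust accuracy by transporting one class toward another is due to [6, 7]. García Trillos and Murray [8] derive first-order conditions for the optimal binary boundary. They prove optimality at small radii in one dimension, and for Euclidean attacks when a certain geometric flow has a regular solution. Morris, Murray and Stinson [9] remove balls from a binary classifier to locate the optimum within $O(\sqrt\epsilon)$ or $O(\epsilon)$ of the Bayes classifier, for any norm. Theorem 5.1 uses this type of comparison, with a box and a map that is a translation at its corner. This locates the $\ell_\infty$ boundary exactly, though only near regular points. Our argument for domination adapts the classical principle that Pareto optimality requires consistent marginal rates of exchange.

## 3 Notation and Definition

Class $i\in\{1,\dots,L\}$ has density $\rho_i=e^{\ell_i}$ on $\mathbb R^d$ and prior $\alpha_i>0$. Put $u_{ij}=\ell_i-\ell_j$ and $t_{ij}=\log(\alpha_j/\alpha_i)$. We make the following assumption throughout.

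**Assumption 3.1.** Each $\ell_i$ is real-analytic on $\mathbb R^d$. For $i\ne j$, no partial derivative of $u_{ij}$ vanishes identically.

The first part holds for any data after adding Gaussian noise. The second says that every feature affects every likelihood ratio.

**Adversarial training.** Let $\mathcal U(x,\epsilon)=\{z:\|z-x\|_\infty\le\epsilon\}$. For a Borel classifier $f$, define
$$E_i(f,\epsilon)=\{x: f=i\text{ on }\mathcal U(x,\epsilon)\},\qquad p_i(f,\epsilon)=\int_{E_i(f,\epsilon)}\rho_i .$$
VCRA is the variance of $p_1,\dots,p_L$. Positive level sets of a distance function are null, so for $\epsilon>0$ the value $p_i$ depends only on the closure of $\{f\neq i\}$.

We call $f$ **$\epsilon$-trained** for $\alpha$ if it maximizes $\sum_i\alpha_ip_i(f,\epsilon)$. For $\epsilon=0$ we require $f(x)\in\arg\max_i\alpha_i\rho_i(x)$ at every $x$.

Maximizers exist for $\epsilon>0$. Along a subsequence of a maximizing sequence, the closures of the $E_i$ have Kuratowski limits at mutual distance at least $2\epsilon$. Probability is upper semicontinuous under this convergence, so it suffices to give label $i$ to the open $\epsilon$-neighborhood of the $i$-th limit.

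**Efficiency.** A classifier is *dominated* at radius $\epsilon$ if another has every $p_i(\cdot,\epsilon)$ at least as large and one strictly larger.

**Definition 3.2.** A prior $\alpha$ is **efficient**, or **wasteful**, if there is $\epsilon_0>0$ such that the corresponding statement holds for all $0\le\epsilon_{train}<\epsilon_{test}\le\epsilon_0$.

- *Efficient:* some $\epsilon_{train}$-trained classifier for $\alpha$ is $\epsilon_{test}$-trained for some prior $\beta$. In particular, it is not dominated.
- *Wasteful:* every $\epsilon_{train}$-trained classifier for $\alpha$ is dominated at $\epsilon_{test}$.

**Diagonals.** For a sign vector $s\in\{\pm1\}^d$, write $D_s=\sum_ks_k\partial_k$. A point $x$ is *regular* for $(i,j)$ if no partial derivative of $u_{ij}$ vanishes there. At such a point put $s=s_{ij}(x)=\operatorname{sign}\nabla u_{ij}(x)$ and
$$u_{ij}^\epsilon(x)=\ell_i(x+\epsilon s)-\ell_j(x-\epsilon s)=-u^\epsilon_{ji}(x).$$
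Let $\Gamma_{ij}$ be the set of regular points at which $\alpha_i\rho_i=\alpha_j\rho_j$ exceeds every other $\alpha_l\rho_l$. The *boundary graph* joins $i$ and $j$ when $\Gamma_{ij}\neq\emptyset$.

## 4 Exploration on Gaussian Data

For two classes and any sign vector $s$, attacking by a fixed translation gives
$$p_1(f,\epsilon)\le\int_{\{f=1\}}\rho_1(x+\epsilon s)\,dx,\qquad p_2(f,\epsilon)\le\int_{\{f=2\}}\rho_2(x-\epsilon s)\,dx. \tag{1}$$
Both are equalities if $\{f=1\}$ is increasing in each $s_kx_k$. Take the classes $\mathcal N(\pm\boldsymbol\mu,I)$, with all entries of $\boldsymbol\mu$ larger than $\epsilon$. Then (1) recovers the known fact [5, 6] that the rule $2\langle\boldsymbol\mu-\epsilon\mathbf 1,x\rangle\ge t_{12}$ is $\epsilon$-trained.

If $\boldsymbol\mu=\mu\mathbf 1$, as in [1], the radius changes only the threshold. Training at $\epsilon_{train}$ is then the same as training at $\epsilon_{test}$ with $t_{12}$ multiplied by $(\mu-\epsilon_{test})/(\mu-\epsilon_{train})$. Every prior is efficient.

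Otherwise the radius also rotates the boundary. With equal priors, retraining at $\epsilon_{test}$ gives both classes the same gain, and no larger common gain is possible. For small radii this gain is
$$\Big(\frac{\phi(\|\boldsymbol\mu\|_2)\,\|\mathbf 1_\perp\|_2^2}{2\|\boldsymbol\mu\|_2}+o(1)\Big)(\epsilon_{test}-\epsilon_{train})^2, \tag{2}$$
where $\phi$ is the standard normal density and $\mathbf 1_\perp$ is the part of $\mathbf 1$ orthogonal to $\boldsymbol\mu$. We next determine which behavior occurs in general.

## 5 Theoretical Analysis

### 5.1 Adversarially Trained Model

**Theorem 5.1.** *Let $x_0\in\Gamma_{ij}$ for the prior $\alpha$. For every sufficiently small open cube $N$ centered at $x_0$, the following holds for all small $\epsilon\geq0$, uniformly over priors near $\alpha$. Every $\epsilon$-trained classifier equals $i$ on $N\cap\{u^\epsilon_{ij}>t_{ij}\}$ and equals $j$ on $N\cap\{u^\epsilon_{ij}<t_{ij}\}$.*

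The proof is in Appendix A and needs only positive $C^1$ densities. Locally, AT is exactly the likelihood ratio test between the two classes after a gradient sign attack.

At test time, moving the boundary near $x$ exchanges accuracy of class $j$ for accuracy of class $i$ at the rate $\exp u_{ij}^{\epsilon_{test}}(x)$. Pareto optimality requires this rate to be constant along the boundary, which is a level set of $u_{ij}^{\epsilon_{train}}$. It also requires the rates to multiply to one around every cycle of classes.

### 5.2 Efficiency of the Tradeoff

An analytic function $r$ on $\mathbb R^d$ is a *diagonal coordinate* for $s$ if $D_sr=1$ and $s_k\partial_kr\ge0$ for all $k$. Equivalently, $D_sr=\|\nabla r\|_1=1$. For $s=\mathbf 1$, weighted averages and $\log\sum_ke^{x_k}$ are examples.

**Definition 5.2.** Let $r,r_1,r_2$ denote diagonal coordinates for one sign vector $s$, and let $c$ denote a function with $D_sc=0$.

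- The data are of **type I** if $\rho_i=q_i(r)\,e^{c}$ for all $i$, with densities $q_i$ on $\mathbb R$ that satisfy the following for each pair. Either $q_i/q_j$ is monotone, or $q_i$ and $q_j$ are symmetric about a common point and $q_i/q_j$ is monotone on each side of it.
- The data are of **type II** if $L=2$ and, for some $\mu,\omega>0$ and $\lambda\in\mathbb R$,
$$\rho_1(x+\mu s)=\rho_2(x-\mu s)=\exp\big(-e^{\omega r_1(x)}-e^{-\omega r_2(x)}+\lambda r_1(x)+c(x)\big).$$

**Theorem 5.3.** *If the data are of type I or II, almost every prior is efficient. Otherwise, there is a nonempty open set of wasteful priors.*

The proof is in Appendices B–D. In type I the label affects only the scalar $r(x)$, and the adversary can only shift this scalar.

Type II has no such reduction in general. For example, take the noise density $\exp(x_1-e^{x_1})\exp(-x_2-e^{-x_2})$ and shift it by $\pm\mu\mathbf 1$. At all radii below $\mu$, the optimal boundaries are the curves $e^{x_1}-e^{-x_2}=\text{const}$. These curves are not diagonal translates of one another.

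The obstruction for three classes comes from parity. If their likelihood ratios vary independently, consistent rates force each class to be a translate of the next by $2\mu s_{ij}$, with a common $\mu\neq0$. Three sign vectors cannot sum to zero, so a class density would have to be periodic.

Outside a degenerate set of models, the open set of priors can be enlarged to almost all relevant ones. Call a prior *nontrivial* if no single class is a Bayes label at every point.

**Theorem 5.4.** *Suppose that for every pair $i\neq j$ and every sign vector $s$:*

1. *$\rho_j$ is not a translate of $\rho_i$ along $s$;*
2. *there is no nonempty open set on which $\rho_i=q_i(r)e^c$ and $\rho_j=q_j(r)e^c$ with $D_sr=1$ and $D_sc=0$.*

*Then almost every nontrivial prior is wasteful.*

The proof is in Appendix C.4. At the wasteful priors constructed for both theorems, more is true when the boundary graph is connected. The accuracy vector is then an interior point of the attainable set (Lemma B.2). Hence average robustness can be raised and a nonzero VCRA lowered at the same time.

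## 6 Robustness at No Cost in Fairness

We now fix a prior, such as the balanced one, and measure the waste. On $\Gamma_{ij}$ define
$$h_{ij}=D_{s_{ij}}(\ell_i+\ell_j),\qquad d\nu=\frac{\alpha_i\rho_i}{\|\nabla u_{ij}\|_2}\,d\mathcal H^{d-1},$$
where $\mathcal H^{d-1}$ is surface measure. With $K$ ranging over compact subsets of $\bigcup\Gamma_{ij}$, put
$$V=\sup_K\ \min_{\theta\in\mathbb R^L}\ \sum_{i<j}\int_{K\cap\Gamma_{ij}}(h_{ij}+\theta_i-\theta_j)^2\,d\nu .$$
For two classes, $V$ is the unnormalized variance of $h_{12}$ on the Bayes boundary. For more classes it also records inconsistency around cycles.

**Theorem 6.1.** *Suppose the boundary graph is connected, and let $0<V_0<V$. There is $\epsilon_0>0$ with the following property. If $0\le\epsilon_{train}<\epsilon_{test}\le\epsilon_0$ and $f$ is $\epsilon_{train}$-trained, then some classifier $\tilde f$ satisfies*
$$p_i(\tilde f,\epsilon_{test})=p_i(f,\epsilon_{test})+G\quad\text{for all }i,\qquad G\ge\tfrac12V_0\,(\epsilon_{test}-\epsilon_{train})^2 .$$
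*In particular, $\tilde f$ and $f$ have the same VCRA.*

The proof in Appendix E constructs $\tilde f$. In the second example of Section 4, $h_{12}=-2\langle\mathbf 1,x\rangle$ and $\nu$ has mass $\phi(\|\boldsymbol\mu\|_2)/(4\|\boldsymbol\mu\|_2)$. Thus $V/2$ is the coefficient in (2), and the constant $1/2$ cannot be improved.

**Corollary 6.2.** *Consider the classes $\mathcal N(\mu_+\mathbf 1,\sigma_+^2I)$ and $\mathcal N(-\mu_-\mathbf 1,\sigma_-^2I)$ of [1], with $\mu_\pm>0$ and $d\ge2$. If $\sigma_+=\sigma_-$, every prior is efficient. If $\sigma_+\ne\sigma_-$, every nontrivial prior is wasteful.*

*Proof.* The first case is Section 4 after a translation and scaling. In the second, the Bayes boundary is a sphere. On each orthant about its center, $h_{12}$ is affine with gradient $-(\sigma_+^{-2}+\sigma_-^{-2})s\neq0$. An open piece of a sphere lies in no hyperplane, so $V>0$. ∎

In the second case our optimal classifiers are nonlinear, whereas [1] optimizes over linear ones.

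## 7 Conclusion

Lowering the training radius moves a model along the Pareto frontier, for almost all priors, only in two families of distributions. Only one of them survives beyond two classes. For typical data, some of the lost robustness can be recovered without changing VCRA. Our negative results concern small radii and use Assumption 3.1. Large radii, irrelevant features and restricted model classes are not covered.

## A Proof of Theorem 5.1

The case $\epsilon=0$ is immediate, so let $\epsilon>0$. Reflect coordinates so that $s_{ij}(x_0)=\mathbf 1$. Choose $R,b>0$ such that, on $\mathcal U(x_0,3R)$, all $\partial_ku_{ij}\ge2b$ and classes $i,j$ have strictly the two largest values of $\alpha_l\rho_l$, also for nearby priors. Let $N$ be the interior of $\mathcal U(x_0,R)$. For small $\epsilon$, all $\partial_ku^\epsilon_{ij}\ge b$ on $\mathcal U(x_0,2R)$.

Let $f$ be $\epsilon$-trained, write $E_l=E_l(f,\epsilon)$, and fix $z\in N$ with $u_{ij}^\epsilon(z)>t_{ij}$. Define
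$$W=z-\epsilon\mathbf 1+[0,R]^d,\qquad W^*=z+\epsilon\mathbf 1+[0,R-4\epsilon]^d,$$
$$T(z-\epsilon\mathbf 1+\xi)=z+\epsilon\mathbf 1+\big(\xi_k-4\epsilon\xi_k^2/R^2\big)_{k\le d}.$$
For $\epsilon<R/16$, the map $T:W\to W^*$ is a diffeomorphism with $\|Tx-x\|_\infty\le2\epsilon$. Since $\ell_i$ is locally Lipschitz, there is $C$ independent of $z$ and $\epsilon$ such that, for $x=z-\epsilon\mathbf 1+\xi$,
$$\log\frac{\alpha_i\rho_i(Tx)\det\nabla T(x)}{\alpha_j\rho_j(x)}\ \ge\ u^\epsilon_{ij}(z+\xi)-t_{ij}-C\epsilon\sum_k\xi_k\ \ge\ u^\epsilon_{ij}(z)-t_{ij}.$$
The last step holds once $C\epsilon\le b$.

Relabel the box $z+[0,R-2\epsilon]^d$ as class $i$. Class $i$ gains at least the set $W^*\setminus E_i$. The other classes lose at most $\Lambda=W\cap\bigcup_{l\ne i}E_l$. Robust sets of different classes contain no points within distance $2\epsilon$ of each other, so $T\Lambda\subset W^*\setminus E_i$. The weighted loss is therefore at most
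$$\int_\Lambda\alpha_j\rho_j\ \le\ e^{t_{ij}-u^\epsilon_{ij}(z)}\int_{W^*\setminus E_i}\alpha_i\rho_i .$$
The factor is less than one, so optimality forces $W^*\setminus E_i$ to be null. Hence $f=i$ on $z+(0,R-2\epsilon)^d$. Every point of the open set $N\cap\{u^\epsilon_{ij}>t_{ij}\}$ lies in such a box. Exchanging $i$ and $j$ finishes the proof. ∎

## B Exchanging Accuracy Between Classes

From now on write $\epsilon_1=\epsilon_{train}$ and $\epsilon_2=\epsilon_{test}$, and let $f$ be $\epsilon_1$-trained.

Fix finitely many cubes as in Appendix A. Cubes belonging to different pairs of classes, or to different sign vectors of one pair, are disjoint by construction. Put $v_{ij}=u_{ij}^{\epsilon_1}-t_{ij}$. Let $\psi_{ij}=-\psi_{ji}$ be smooth and supported in the concentric half-size cubes of the pair $(i,j)$. On the cubes of that pair, let $f_\psi$ choose between $i$ and $j$ by the sign of $v_{ij}+\psi_{ij}$. Elsewhere let $f_\psi=f$.

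**Lemma B.1.** *If $\epsilon_2$ and $\|\psi\|_{C^1}$ are small, then*
$$\Delta p_i:=p_i(f_\psi,\epsilon_2)-p_i(f,\epsilon_2)=\sum_{j\ne i}\int\big(\mathbb 1_{v_{ij}+\psi_{ij}>0}-\mathbb 1_{v_{ij}>0}\big)\,\rho_i(x+\epsilon_2s_{ij})\,dx. \tag{3}$$

*Proof.* By Theorem 5.1, the sets $\{f\ne l\}$ and $\{f_0\neq l\}$ have the same closure, so $f$ and $f_0$ have the same accuracies. A test cube $\mathcal U(y,\epsilon_2)$ that meets the support of $\psi_{ij}$ lies inside one of our cubes. There $v_{ij}$ and $v_{ij}+\psi_{ij}$ are strictly monotone in each coordinate, with signs $s_{ij}$. Both are minimized over the test cube at $x=y-\epsilon_2s_{ij}$, which gives (3). ∎

A *cycle* consists of distinct classes $i_1,\dots,i_n$, with $n\ge2$ and $i_{n+1}=i_1$, and distinct points $x_a\in\Gamma_{i_ai_{a+1}}$. We abbreviate the subscript $i_ai_{a+1}$ to $a$, so that $\sum_at_a=0$.

For $w$ near $t_a$, let $z_a(w)$ be the point near $x_a$ on the line $x_a+\mathbb Rs_a$ where $u_a=w$. The function $F_a(w,\epsilon)=u_a^\epsilon(z_a(w))$ is analytic, and $F_a(w,0)=w$. On the hyperplane $\sum_a w_a=0$, define
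$$\Psi(w,\epsilon)=\sum_aF_a(w_a,\epsilon).$$

**Lemma B.2.** *Suppose that $\Psi(w,\epsilon)=\epsilon^k\Psi_k(w)+O(\epsilon^{k+1})$ for $w$ near $t=(t_a)$, with $\Psi_k(t)\ne0$. Then the prior is wasteful. If the boundary graph is connected, then for small $\epsilon_1<\epsilon_2$ the vector $(p_i(f,\epsilon_2))_i$ is interior to the attainable set.*

*Proof.* The implicit function theorem solves $\sum_aF_a(w_a,\epsilon)=0$ near $(t,0)$ as
$$w_n=-\sum_{a<n}w_a-\epsilon^kH(w_1,\dots,w_{n-1},\epsilon).$$
Here $H$ is analytic and equals $\Psi_k(t)$ at the base point. The right side is thus strictly monotone in small $\epsilon\ge0$, on a neighborhood of that point. So a given $w$ near $t$ solves the equation for at most one small $\epsilon\geq 0$.

Choose $w_a$ with $F_a(w_a,\epsilon_1)=t_a$, and put $z_a=z_a(w_a)$. Then $v_a(z_a)=0$, and $w$ solves the equation at $\epsilon_1$. It follows that
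$$\sum_au_a^{\epsilon_2}(z_a)\ne0. \tag{4}$$

Let $\psi_a$ be a variable multiple of a nonnegative smooth bump at $z_a$, with disjoint supports. By (3), the accuracies are $C^1$ in the $n$ amplitudes. The $a$-th amplitude raises $p_{i_a}$ at a rate $g_a^+>0$ and lowers $p_{i_{a+1}}$ at a rate $g_a^->0$. As the supports shrink, $g^+_a/g^-_a\to\exp u_a^{\epsilon_2}(z_a)$.

The Jacobian determinant is $\prod_a g_a^+-\prod_a g_a^-$, which is nonzero for small supports by (4). By the inverse function theorem we can raise all $n$ accuracies while the others stay fixed.

If the graph is connected, attach the remaining classes one at a time, each by a bump on its boundary with an earlier class. The enlarged Jacobian is block triangular and invertible. ∎

**Corollary B.3.** *If there is no nonempty open set of wasteful priors, then every cycle, for every prior, satisfies*
$$\sum_au_a^\epsilon(x_a)=0\quad\text{for all small }\epsilon. \tag{5}$$
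*In particular, for points $x,y$ that are regular for $(i,j)$,*
$$u_{ij}(x)=u_{ij}(y)\ \Longrightarrow\ u^\epsilon_{ij}(x)=u^\epsilon_{ij}(y). \tag{6}$$

*Proof.* If $\Psi\not\equiv0$, its leading coefficient $\Psi_k$ is nonzero on an open set that accumulates at $t$. The map $\alpha\mapsto(t_a)$ is open onto the hyperplane. For nearby priors the points $z_a(t_a)$ still form a cycle, with the same functions $F_a$. Lemma B.2 then gives an open set of wasteful priors. This proves (5).

For (6), choose $t_{ij}=u_{ij}(x)$, make the other priors small, and use the cycle $x\in\Gamma_{ij}$, $y\in\Gamma_{ji}$. ∎

## C Necessary Conditions for Efficiency

### C.1 Two lemmas on a pair of classes

Write $u=u_{12}$ and $m=\ell_1+\ell_2$. The function $e^{m/2}$ is integrable by the Cauchy–Schwarz inequality. Let $s$ be the sign vector at some regular point, and put $D=D_s$. With $s$ held fixed,
$$\begin{aligned}\ell_1(x+\epsilon s)-\ell_2(x-\epsilon s)&=\tfrac12[u(x+\epsilon s)+u(x-\epsilon s)]+\tfrac12[m(x+\epsilon s)-m(x-\epsilon s)]\\&=u+\epsilon Dm+\tfrac{\epsilon^2}{2}D^2u+\tfrac{\epsilon^3}{6}D^3m+\tfrac{\epsilon^4}{24}D^4u+\cdots\end{aligned} \tag{7}$$

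**Lemma C.1.** *If every coefficient in (7) has gradient parallel to $\nabla u$, then at least one of the following holds.*

*(a) On a nonempty open set, $\ell_i=a_i(r)+c$ for $i=1,2$, where $r$ is analytic, $Dr=1$, $Dc=0$, and $a_1,a_2$ are analytic on $\mathbb R$.*

*(b) On $\mathbb R^d$, $Dm=\kappa u+\kappa_0$ and $D^2u=\gamma u+\gamma_0$ for some constants.*

*Case (a) holds whenever $Du$ is a function of $u$ on some nonempty open set.*

*Proof.* Near a point with $Du>0$, write $Dm=g_1(u)$ and $D^2u=g_2(u)$. Then
$$D^3m=g_1''(u)(Du)^2+g_1'(u)g_2(u),\qquad D^4u=g_2''(u)(Du)^2+g_2'(u)g_2(u).$$
The left sides are also functions of $u$. If $g_1$ and $g_2$ are affine, analyticity gives (b). Otherwise $Du$ is a function of $u$ on an open set.

Suppose $Du$ is a function of $u$ near a point $x_0$ with $Du(x_0)\neq0$. Put $U(\tau)=u(x_0+\tau s)$, $M(\tau)=m(x_0+\tau s)$ and, locally, $r=U^{-1}\circ u$. Then $Du=U'(r)$, so $Dr=1$. Likewise $Dm=M'(r)$. Thus (a) holds with $a_{1,2}=(M\pm U)/2$ and $c=(m-M(r))/2$. ∎

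**Lemma C.2.** *Suppose (b) holds. Then either $\gamma=\gamma_0=0$ and $\kappa\ne0$, or $\gamma=\omega^2$ with $0<\omega<|\kappa|$. Moreover, $\rho_1(x+\mu s)=\rho_2(x-\mu s)$ for a number $\mu\ne0$ that depends only on $(\kappa,\gamma)$.*

*Proof.* Take a line parallel to $s$, with parameter $\tau$, on which $u$ is nonconstant and both densities are integrable. If $\gamma<0$, then $m$ is affine plus bounded on this line. If $\gamma=0$, then $m$ is affine when $\kappa=0$ and cubic when $\kappa\gamma_0\ne0$. In none of these cases is $e^{m/2}$ integrable.

If $\gamma=\omega^2$ with $\omega>0$, write $u=Ae^{\omega\tau}-Be^{-\omega\tau}+\text{const}$ with $(A,B)\ne(0,0)$. With $\kappa_1=\kappa_0-\kappa\gamma_0/\gamma$,
$$2\ell_{1,2}=(\kappa/\omega\pm1)Ae^{\omega\tau}+(\kappa/\omega\mp1)Be^{-\omega\tau}+\kappa_1\tau+\text{const}. \tag{8}$$
If $|\kappa|<\omega$, one of these tends to $+\infty$ at one end of the line. If $|\kappa|=\omega$, one is $\kappa_1\tau+O(1)$ at $+\infty$ and the other is $\kappa_1\tau+O(1)$ at $-\infty$. Both cases contradict integrability.

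In the remaining cases, (7) equals $b(\epsilon)u(x)$ plus a function of $\epsilon$, where
$$b(\epsilon)=1+\kappa\epsilon\qquad\text{or}\qquad b(\epsilon)=\cosh\omega\epsilon+(\kappa/\omega)\sinh\omega\epsilon .$$
This has a unique real zero $\mu$, of sign opposite to $\kappa$. The ratio $\rho_1(x+\mu s)/\rho_2(x-\mu s)$ is then constant, and normalization makes it one. ∎

### C.2 Necessity in Theorem 5.3: one pair

Assume there is no nonempty open set of wasteful priors. By (6), near each regular point all coefficients in (7) are functions of $u$. By analyticity their gradients are parallel to $\nabla u$ on all of $\mathbb R^d$. This holds for every sign vector that occurs at a regular point.

**Step 1: only one diagonal occurs.** Suppose $s$ and $\tilde s\ne\pm s$ both occur. Then $\nabla D_sm$ and $\nabla D_{\tilde s}m$ are parallel everywhere, so
$$(D_s^2m)(D_{\tilde s}^2m)-(D_sD_{\tilde s}m)^2\equiv0 .$$
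We use the cylinder theorem [10]: a smooth function on $\mathbb R^2$ with identically zero Hessian determinant is affine along every line in some fixed direction. It shows that $e^{m/2}$ has infinite integral over every plane parallel to $s$ and $\tilde s$. This contradicts Fubini's theorem.

Only $\pm s$ occur, and regular points are dense. Hence
$$\|\nabla u\|_1=|Du|\quad\text{on }\mathbb R^d. \tag{9}$$

**Step 2: case (b) gives case (a) or type II.** If $\gamma=0$, then $\nabla u(x+\tau s)=\nabla u(x)+\tau\nabla Du(x)$ has constant norm by (9). So $Du$ is constant and (a) holds.

If $\gamma=\omega^2$, define analytic functions $A,B$ by $A-B=u+\gamma_0/\gamma$ and $A+B=Du/\omega$. They satisfy $DA=\omega A$ and $DB=-\omega B$. Apply (9) at $x+\tau s$ and let $\tau\to\pm\infty$ to get
$$\|\nabla A\|_1=\omega|A|,\qquad\|\nabla B\|_1=\omega|B| .$$
By Grönwall's inequality, each of $A,B$ vanishes everywhere or nowhere. If one vanishes, $Du$ is affine in $u$ and (a) holds.

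Otherwise, integrability in (8) forces $\kappa A<0$ and $\kappa B<0$. Since $Du>0$ somewhere, we get $A,B>0$, $\kappa<-\omega$ and $\mu>0$. The functions $r_1=\omega^{-1}\log A$ and $r_2=-\omega^{-1}\log B$ are then diagonal coordinates. After adding suitable constants to them, (8) and Lemma C.2 give type II with $\lambda=\kappa_1/2$.

**Step 3: case (a) extends to $\mathbb R^d$.** Put $U=a_1-a_2$, which is nonconstant. On some ball,
$$u(x+\tau s)=U(r(x)+\tau)$$
for small $\tau$, and hence for all $\tau$. Differentiating and using (9) gives $\|\nabla r\|_1=1$. So $r$ is Lipschitz and extends continuously to the closed ball.

At a boundary point $x_1$, choose $\tau$ with $U'(r(x_1)+\tau)\ne0$. With a local inverse of $U$, the formula $r(x)=U^{-1}(u(x+\tau s))-\tau$ extends $r$ analytically past $x_1$. The ball can therefore always be enlarged, and $r$ extends to a diagonal coordinate on $\mathbb R^d$. By analyticity,
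$$\ell_i=a_i(r)+c,\qquad Dc=0\qquad\text{on }\mathbb R^d\quad(i=1,2). \tag{10}$$
By Fubini's theorem, $e^{a_1}$ and $e^{a_2}$ have the same finite integral, which we normalize to one.

**Step 4: a pair satisfying (10) is monotone or symmetric.** Put $M=a_1+a_2$. The gradient of $r$ is constant along lines parallel to $s$. By Assumption 3.1, we can choose such a line on which no partial derivative of $r$ vanishes. Its point with $r=\tau$ is regular if $U'(\tau)\ne0$, and there
$$u^\epsilon=U(\tau)+\epsilon\operatorname{sign}(U'(\tau))M'(\tau)+\tfrac12\epsilon^2U''(\tau)+\cdots .$$
Suppose $U$ has a local extremum, and place it at $0$. For small $\tau>0$, let $\sigma(\tau)<0$ be the nearby solution of $U(\sigma)=U(\tau)$. By (6),
$$M'(\sigma)=-M'(\tau),\qquad U''(\sigma)=U''(\tau).$$
Since $U'(\sigma)\sigma'=U'(\tau)$, the function $U'(\sigma)^2-U'(\tau)^2$ has zero derivative. It tends to zero as $\tau\to0$, so it vanishes. Thus $\sigma'=-1$ and $\sigma=-\tau$.

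It follows that $U$ and $M$ are even, and so are $a_1$ and $a_2$. A density has at most one center of symmetry, so $U$ has no other extremum.

This proves necessity for $L=2$.

### C.3 Necessity in Theorem 5.3: three or more classes

**Step 5: all gradients $\nabla u_{ij}$ are parallel.** Otherwise, after relabeling, $\nabla u_{12}$ and $\nabla u_{23}$ are independent on some ball. Shrink it so that the three pairs are regular there, with constant sign vectors $s_{12},s_{23},s_{31}$.

Given $x$ in the ball, choose a prior for which classes $1,2,3$ tie at $x$ and beat the rest. By independence, $x$ lies in the closures of $\Gamma_{12}$, $\Gamma_{23}$ and $\Gamma_{31}$. Identity (5) holds for all real $\epsilon$ by analyticity, and passing to the limit gives
$$u^\epsilon_{12}(x)+u^\epsilon_{23}(x)+u^\epsilon_{31}(x)=0 .$$
By (6) we can write $u^\epsilon_{ij}=F_{ij}(u_{ij},\epsilon)$. Then, for $(w_1,w_2)$ in an open rectangle,
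$$F_{12}(w_1,\epsilon)+F_{23}(w_2,\epsilon)+F_{31}(-w_1-w_2,\epsilon)=0 .$$
Differentiating in $w_1$ and $w_2$ shows that the three functions are affine in their first argument, with a common slope depending only on $\epsilon$. By (7) and analyticity, all three pairs satisfy (b) with the same $\kappa$ and $\gamma$.

Lemma C.2 now gives one $\mu\ne0$ with $\rho_i(x)=\rho_j(x-2\mu s_{ij})$ around the cycle. Hence
$$\rho_1(x)=\rho_1\big(x-2\mu(s_{12}+s_{23}+s_{31})\big).$$
Every entry of $s_{12}+s_{23}+s_{31}$ is odd. So $\rho_1$ has a nonzero period, which is impossible for a density.

**Step 6: the data are of type I.** By Step 5, all pairs share the diagonal $\pm s$. Suppose no pair satisfies (10). Then every pair is of type II. We can write
$$\ell_1=-e^{\omega r_1}-e^{-\omega r_2}+\lambda r_1+c,\qquad \rho_j(x)=\rho_1(x+\eta_js)\quad(j=2,3),$$
with $\eta_2,\eta_3$ distinct and nonzero. Consequently
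$$u_{1j}=(e^{\omega\eta_j}-1)\big(e^{\omega r_1}-e^{-\omega\eta_j}e^{-\omega r_2}\big)-\lambda\eta_j .$$
These two functions have parallel gradients, so $\nabla r_1$ and $\nabla r_2$ are parallel. Since $Dr_1=Dr_2=1$, the difference $r_1-r_2$ is constant. Then the pair $(1,2)$ satisfies (10), a contradiction.

So some pair, say $(1,2)$, satisfies (10). Every $\nabla u_{1j}$ is parallel to $\nabla r$. The level sets of $r$ are graphs over $s^\perp$, hence connected, so $u_{1j}$ is a function of $r$. Thus (10) holds for all classes, and Step 4 applied to each pair gives type I. ∎

### C.4 Proof of Theorem 5.4

Fix a pair and a sign vector that occurs for it. By the hypotheses and Lemmas C.1 and C.2, some coefficient in (7) has a gradient that is not everywhere parallel to $\nabla u_{ij}$. Let $C_k$, the coefficient of $\epsilon^k$, be the first.

Call a point *bad* if it is not regular, or if $\nabla C_k$ is parallel to $\nabla u_{ij}$ there for its own sign vector. By analyticity the bad set is null. By the coarea formula and Sard's theorem, the following hold for almost every prior:

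- Each set $\{u_{ij}=t_{ij}\}$ is a smooth hypersurface, possibly empty, whose bad points have zero surface measure.
- The ties of three classes lie in finitely many closed submanifolds of codimension two.

These submanifolds do not disconnect $\mathbb R^d$. So for a nontrivial prior, exactly two classes tie for the maximum somewhere, and some $\Gamma_{ij}$ contains a point $x$ that is not bad.

Near $x$, the coefficients before $C_k$ are functions of $u_{ij}$, whereas $C_k(y)\ne C_k(x)$ for some nearby $y\in\Gamma_{ij}$. Lemma B.2 applies to the cycle $(x,y)$, with $\Psi_k(t)=C_k(x)-C_k(y)$. ∎

## D Sufficiency in Theorem 5.3

**Type II.** The function $S=e^{\omega r_1}-e^{-\omega r_2}$ is nondecreasing in each $s_kx_k$, and
$$\ell_1(x+\epsilon s)-\ell_2(x-\epsilon s)=2\sinh\big(\omega(\mu-\epsilon)\big)S(x)-2\lambda(\mu-\epsilon).$$
For $\epsilon<\mu$, thresholding this at $t_{12}$ maximizes the weighted sum of the right sides of (1), and attains equality in (1). The rule is therefore $\epsilon$-trained. As the prior varies, every threshold on $S$ occurs at each radius. So every prior is efficient.

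**Type I.** Under class $i$, the scalar $r(x)$ has density $q_i$. It is independent of the line $x+\mathbb Rs$, whose law does not depend on $i$. Restricting a classifier to these lines shows that its average robust accuracy is at most the one-dimensional optimum. Conversely, $r$ maps $\mathcal U(x,\epsilon)$ onto $[r(x)-\epsilon,r(x)+\epsilon]$, so $g\circ r$ has the same accuracies as a one-dimensional rule $g$. We may therefore assume $d=1$.

For almost every $\alpha$, no three classes tie at a point, and no $t_{ij}$ is a critical value of $u_{ij}$ or its limit at $\pm\infty$. The Bayes rule then has finitely many switch points. A small change of prior moves them slightly and creates no others.

For $\beta$ near $\alpha$ and small $\epsilon$, define $g_{\beta,\epsilon}$ by moving each switch between $i$ and $j$ to the nearby solution of $u^\epsilon_{ij}=\log(\beta_j/\beta_i)$. We claim that this rule is $\epsilon$-trained for $\beta$, as in the binary result of [8]. Compare its integrand $\sum_i\beta_i\rho_i\mathbb 1_{E_i}$ with that of a trained rule. On small fixed intervals around the switch points, the two agree almost everywhere by Theorem 5.1. Elsewhere the integrand of $g_{\beta,\epsilon}$ is $\max_i\beta_i\rho_i$, the largest possible value. This proves the claim.

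It remains to find $\beta$ with $g_{\beta,\epsilon_2}=g_{\alpha,\epsilon_1}$. We need
$$\log(\beta_j/\beta_i)=u_{ij}^{\epsilon_2}(z) \tag{11}$$
at each point $z$ where $g_{\alpha,\epsilon_1}$ switches from $i$ to $j$. This system is solvable if its right sides sum to zero between any two visits to the same class. Each right side tends to $t_{ij}$, so the solution can be taken near $\alpha$.

If class $j$ appears between two visits to class $i$, then $q_i/q_j$ is not monotone. So all classes appearing there are symmetric about the center of $q_i$, which we place at $0$. Their ratios are monotone in $|x|$, so the Bayes rule among them gives each class an interval of values of $|x|$. The switches between the two visits thus come in mirror pairs $\pm z$, with the two classes in opposite order. The functions $u^\epsilon_{jl}$ of these classes are even, so the terms cancel in pairs. Hence (11) is solvable and $\alpha$ is efficient. ∎

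## E Proof of Theorem 6.1

Choose $K$ for which the minimum in the definition of $V$ exceeds $V_0$. Enlarge it to contain a relatively open piece of each nonempty $\Gamma_{ij}$. Cover $K$ by finitely many half-size cubes. Take a smooth $\chi$ supported in them, with $0\le\chi\le1$ and $\chi=1$ on $K$.

Put $\delta=\epsilon_2-\epsilon_1$. For $\theta$ in the hyperplane $\sum_i\theta_i=0$, define
$$g_{ij}=h_{ij}+\theta_i-\theta_j=-g_{ji},\qquad\psi_{ij}=\delta\chi g_{ij},\qquad Q(\theta)=\tfrac12\sum_{i<j}\int_{\Gamma_{ij}}\chi g_{ij}^2\,d\nu .$$
All error terms below refer to $\epsilon_2\to0$, uniformly in $\epsilon_1<\epsilon_2$ and bounded $\theta$.

**Equalizing the gains.** Use $v_{ij}$ as a coordinate in (3). The surface $\{v_{ij}=0\}$ converges smoothly to $\Gamma_{ij}$ near the support of $\chi$, so
$$\alpha_i\Delta p_i=\delta\Big(\sum_{j\ne i}\int_{\Gamma_{ij}}\chi g_{ij}\,d\nu+o(1)\Big)=\delta\big(\partial_iQ(\theta)+o(1)\big).$$
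In particular, $\sum_l\alpha_l\Delta p_l=o(\delta)$. Consider the continuous map
$$\theta\mapsto\delta^{-1}\Big(\alpha_i\big(\Delta p_i-\textstyle\sum_l\alpha_l\Delta p_l\big)\Big)_{i\le L}$$
from the hyperplane to itself. It converges to $\nabla Q$ uniformly on bounded sets.

The graph is connected, so $\nabla Q$ is an invertible affine map of the hyperplane, with a unique zero $\theta^*$. By Brouwer's theorem our map has a zero $\theta=\theta^*+o(1)$. At this zero, all $\Delta p_i$ have a common value $G$.

**Computing the gain.** Let $\beta$ be the prior with $\beta_i\propto\alpha_ie^{\delta\theta_i}$. Since $G=\sum_i\beta_i\Delta p_i$, formula (3) gives
$$G=\sum_{i<j}\int\big(\mathbb 1_{v_{ij}+\psi_{ij}>0}-\mathbb 1_{v_{ij}>0}\big)\,\beta_j\rho_j(x-\epsilon_2s_{ij})\Big(e^{u^{\epsilon_2}_{ij}-t_{ij}+\delta(\theta_i-\theta_j)}-1\Big)dx .$$
By (7), $u_{ij}^{\epsilon_2}-u_{ij}^{\epsilon_1}=\delta(h_{ij}+o(1))$. On the region of integration $v_{ij}=O(\delta)$, so the last factor is $v_{ij}+\delta g_{ij}+o(\delta)$. Integrating in $v_{ij}$ from $-\psi_{ij}$ to $0$ yields
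$$G=\delta^2\Big(\sum_{i<j}\int_{\Gamma_{ij}}\big(\chi-\tfrac12\chi^2\big)(h_{ij}+\theta_i^*-\theta_j^*)^2\,d\nu+o(1)\Big).$$
The weight $\chi-\chi^2/2$ is nonnegative and equals $1/2$ on $K$. Hence $G\ge V_0\delta^2/2$ for small $\epsilon_2$, and $\tilde f=f_\psi$ has the required properties. ∎
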